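# Equilibria of Mean-Variance Team Stochastic Games with Heterogeneous Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study long-run mean-variance team stochastic games (MV-TSGs) in which agents receive the same reward but weight its variance differently. With a common weight, some deterministic stationary joint policy is known to be both optimal and a Nash equilibrium. We show that any difference between the weights can destroy all stationary equilibria, even local ones. We then prove two existence theorems for any number $N$ of agents and all positive weights. First, there is an exact, efficient equilibrium in which the team alternates between at most two deterministic policies and answers a deviation with a stationary threat. The threats depend only on how the agents are ranked by risk aversion. They come from an $N$-agent minimax theorem: the real line splits into $N$ consecutive intervals such that the teammates of agent $i$, randomizing independently, can confine the mean reward to the $i$-th interval. Without a common reward, equilibria with stationary threats need not exist. Second, there is an exact, efficient, subgame-perfect equilibrium with finite memory. For multiple microgrid systems we obtain the threats explicitly.

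## 1 Introduction

In a stochastic game (Shapley, 1953), several agents choose actions independently, and their joint action determines the rewards and the law of the next state. In a team stochastic game, all agents receive the same reward. For risk-neutral agents this gives a common objective, so every optimal joint policy is a Nash equilibrium (NE).

Hu and Xia (2025) introduce mean-variance team stochastic games (MV-TSGs). Every agent maximizes $\eta-\beta\zeta$, where $\eta$ and $\zeta$ are the long-run mean and variance of the common reward. They prove that some deterministic stationary joint policy is optimal, and hence an NE. They also develop a sequential policy iteration, MV-MAPI, and apply it to microgrids that share a connection to the main grid. Xia (2025) studies another common variance objective, for separately controlled chains.

A common reward does not imply a common attitude to risk. Two microgrid owners may agree on the distribution of the exchanged power and still disagree on how much revenue to give up for stability. We therefore ask: *if each agent has its own coefficient $\beta_i$, does the team still have an efficient equilibrium, and how simple can it be?* The theory of syndicates (Wilson, 1968) settles such disagreements by redistributing the reward. Here no transfers are available.

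The known theorems on stationary equilibria do not apply. They cover linear objectives (Sobel, 1971) and objectives that are concave in the occupancy measure (Gemp et al., 2025; Barakat et al., 2026). The mean-variance objective is convex, so agents dislike randomizing. In one-shot games, such preferences can rule out equilibria (Crawford, 1990; Fiat and Papadimitriou, 2010; Mavronicolas and Monien, 2016).

For history-dependent strategies, the classical folk theorems (Aumann and Shapley, 1994; Dutta, 1995) sustain feasible outcomes that are better than punishment. With linear objectives, a stationary NE shows that some feasible outcome meets everyone's punishment level. That argument is unavailable here. The closest results we know for nonlinear long-run payoffs are approximate. Ashkenazi-Golan et al. (2022) obtain $\varepsilon$-equilibria in repeated games with tail-measurable payoffs. Flesch and Solan (2023) show that a stochastic game with bounded Borel payoffs has a subgame with an $\varepsilon$-equilibrium. These theorems cover a pathwise version of our criterion, but they do not give exact equilibria, subgame perfection, or finite memory.

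In this paper, we use the fact that teammates disagree along one dimension only. If the agents bolder than a deviator push the mean up, and the more cautious ones push it down, the deviator is confined to an interval of means. We show that these intervals can be made consecutive. Their endpoints then define a single compromise objective whose maximizer is acceptable to everyone.

After showing that stationary equilibria can fail to exist (Theorem 1), we make two main contributions. The first is an $N$-agent minimax theorem (Theorem 2), which yields an exact efficient NE with stationary threats (Theorem 3). The second is a dichotomy: there is either an efficient stationary NE or an outcome that every agent strictly prefers to punishment (Theorem 4). It yields an exact, efficient, subgame-perfect equilibrium with finite memory (Theorem 5). These results need no genericity condition and no public randomization.

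Section 2 describes the model. Sections 3 and 4 give the two constructions. Section 5 treats microgrids, and Section 6 concludes. The longer proofs are in the Appendix.

### 1.1 Notations

For a finite set $Y$, $\Delta(Y)$ is the set of distributions on $Y$. The subscript $-i$ refers to all agents other than $i$. We write $x^+=\max(x,0)$, and $[z,z']$ for the segment between two points of the plane.

## 2 Problem Setting

The game has agents $1,\dots,N$ with $N\ge2$, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, transition probabilities $P(s'|s,\boldsymbol a)$, and a common reward $r(s,\boldsymbol a)$. Let $I=[\min r,\max r]$. The stationary policies $\mu_i:\mathcal S\to\Delta(\mathcal A_i)$ of agent $i$ form the set $\mathcal U_i$. Let $\mathcal U=\prod_i\mathcal U_i$, and let $\mathcal D\subset\mathcal U$ be the deterministic joint policies. We keep the ergodicity assumption of Hu and Xia (2025).

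**Assumption 1.** Every $\boldsymbol\mu\in\mathcal U$ induces an irreducible and aperiodic Markov chain.

Put $\rho=(r,r^2)$ and $\rho_t=\rho(s_t,\boldsymbol a_t)$. The *outcome* $z(\boldsymbol\mu)=(\eta(\boldsymbol\mu),m(\boldsymbol\mu))$ is the steady-state expectation of $\rho$. A point $z=(\eta,m)$ has variance $\zeta(z)=m-\eta^2$. Agent $i$ maximizes $J_i=\eta-\beta_i\zeta$, where
$$0<\beta_1\le\beta_2\le\dots\le\beta_N .$$
Agent 1 is thus the boldest. It is convenient to use the risk tolerance $\tau_i=1/\beta_i$ and the equivalent objective
$$u_i(z)=J_i/\beta_i=\tau_i\eta-m+\eta^2 .$$

Agents observe states and past joint actions. A *strategy* maps histories to $\Delta(\mathcal A_i)$, and agents randomize independently. Given a strategy profile and an initial state, let $z_T=\frac1T\mathbb E\sum_{t<T}\rho_t$. The profile *has outcome* $z^*$ if $z_T\to z^*$.

**Definition 1 (Equilibrium).** A profile with outcome $z^*$ is an *NE* if, from every initial state, every unilateral deviation by an agent $i$ satisfies $\limsup_T u_i(z_T)\le u_i(z^*)$. It is *subgame perfect* if the continuation after every history has this property. It has *finite memory* if the action distributions depend only on $s_t$ and on the state of a deterministic finite automaton that reads the past play.

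**Definition 2 (Efficiency).** Let $\mathcal F=\operatorname{conv}\{z(\boldsymbol d):\boldsymbol d\in\mathcal D\}$. A point $z\in\mathcal F$ is *efficient* if no $z'\in\mathcal F$ has $u_i(z')>u_i(z)$ for all $i$.

Efficient points lie on the mean-variance frontier. When the coefficients coincide, they are the global optima.

We use the following standard facts. For (a) and (b), see Puterman (1994, Chapter 8) and Cao (2007). For (c), see Hoffman and Karp (1966).

**Lemma 1.**

(a) *Every correlated stationary policy $q:\mathcal S\to\Delta(\mathcal A)$ induces an ergodic chain, and $z(q)$ is continuously differentiable and Lipschitz in $q$. Under any strategy profile, all limit points of $z_T$ lie in $\mathcal F$.*

(b) *In a finite ergodic Markov decision process (MDP) with reward $g$ and optimal average $\gamma$, the equation $\gamma+h(s)=\max_a\{g(s,a)+\sum_{s'}P(s'|s,a)h(s')\}$ has a solution $h$. A stationary policy is optimal if and only if it uses only maximizing actions. This holds if and only if the average reward has no positive directional derivative at that policy.*

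(c) *In a finite ergodic zero-sum game, the same equation has a solution with the maximum replaced by the value of the matrix game. The optimal stationary policies are those that play optimally in each of these matrix games.*

By (c), each side's optimal stationary policies form a nonempty compact convex set. If the game depends continuously on a parameter, this set has a closed graph, because the average payoff is continuous. Kakutani's fixed point theorem therefore applies to products of such sets.

Following the pseudo-mean method of Xia (2016), define the affine functions
$$\ell_i^\omega(z)=(\tau_i+2\omega)\eta-m-\omega^2=u_i(z)-(\eta-\omega)^2,\qquad\omega\in I. \tag{1}$$
Bias functions are uniformly bounded over the compact set $\mathcal U\times I$. By Lemma 1(b), there is thus a constant $H$ such that every strategy of agent $i$ against a stationary $\boldsymbol\mu_{-i}$ satisfies
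$$\mathbb E\sum_{t<T}\ell_i^\omega(\rho_t)\le T\max_{\mu_i\in\mathcal U_i}\ell_i^\omega\big(z(\mu_i,\boldsymbol\mu_{-i})\big)+H. \tag{2}$$
Since $u_i(z_T)=\max_{\omega\in I}\ell_i^\omega(z_T)$, a deviation from a profile with outcome $z^*$ is unprofitable whenever
$$\sup_{\omega\in I}\ \mathbb E\sum_{t<T}\big[\ell_i^\omega(\rho_t)-u_i(z^*)\big]\le o(T). \tag{3}$$
In particular, a stationary joint policy with no profitable stationary deviation is a subgame-perfect equilibrium.

## 3 Equilibria with Stationary Threats

We first show that stationary policies are not enough. We then prove the minimax theorem and use it to construct an equilibrium.

### 3.1 Analysis of Stationary Policies

As in Hu and Xia (2025), call $\boldsymbol\mu\in\mathcal U$ a *local NE* if, for all sufficiently small $\delta>0$, no agent $i$ gains by moving to $(1-\delta)\mu_i+\delta\nu_i$ for any $\nu_i\in\mathcal U_i$. The next result is proved in Appendix A.1.

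**Theorem 1.** *Whenever $\beta_1<\beta_N$, there is an MV-TSG with four states and at most two actions per agent that has no local NE, and hence no stationary NE. On this game, MV-MAPI never terminates when each agent uses its own coefficient.*

The game reproduces, within a team, the aversion to mixing identified by Crawford (1990). Agents 1 and $N$ choose actions in $\{-1,1\}$ at a single relevant state. If $x$ and $y$ are their expected actions, then $\eta$ is a positive multiple of $y(x+2)$. Up to a positive factor and an additive constant,
$$u_1=20(xy+4y)+y^2(x+2)^2,\qquad u_N=-20xy+y^2(x+2)^2. \tag{4}$$
The bold agent wants to match, and the cautious agent wants to mismatch but will not randomize.

### 3.2 A Minimax Theorem for $N$ Agents

The following result concerns the mean alone. For $N=2$ it is the usual minimax theorem.

**Theorem 2.** *There are stationary policies $\mu_1^+,\dots,\mu_{N-1}^+$ and $\mu_2^-,\dots,\mu_N^-$, and thresholds*
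$$-\infty=\theta_0<\theta_1\le\dots\le\theta_{N-1}<\theta_N=+\infty,$$
*such that the threats $\boldsymbol\psi^i=(\mu_1^+,\dots,\mu_{i-1}^+,\mu_{i+1}^-,\dots,\mu_N^-)$ satisfy*
$$\theta_{i-1}\le\eta(\nu_i,\boldsymbol\psi^i)\le\theta_i\qquad\text{for all } i \text{ and all }\nu_i\in\mathcal U_i. \tag{5}$$

*Proof.* Take a point $(\mu_i^+,\mu_{i+1}^-)_{i=1}^{N-1}$ of $\prod_{i=1}^{N-1}(\mathcal U_i\times\mathcal U_{i+1})$. For $1\le i<N$, let $\Gamma_i$ be the zero-sum game in which agent $i$ maximizes $\eta$ and agent $i+1$ minimizes it. In $\Gamma_i$, each $j<i$ is fixed at $\mu_j^+$ and each $j>i+1$ is fixed at $\mu_j^-$.

Map the point to the product of the sets of optimal stationary pairs of $\Gamma_1,\dots,\Gamma_{N-1}$. By Lemma 1(c) and Kakutani's theorem, this correspondence has a fixed point. Let $\theta_i$ be the value of $\Gamma_i$ there.

For $i<N$, the threat $\boldsymbol\psi^i$ consists of the fixed policies of $\Gamma_i$ and the minimizer's optimal policy $\mu_{i+1}^-$. This gives the upper bound in (5). For $i>1$, the same threat consists of the fixed policies of $\Gamma_{i-1}$ and the maximizer's optimal policy $\mu_{i-1}^+$. This gives the lower bound. Finally, (5) implies $\theta_{i-1}\le\theta_i$. ∎

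The thresholds define a *compromise objective*
$$W(z)=\Phi(\eta)-\zeta(z),\qquad \Phi(\eta)=\tau_1\eta-\sum_{k=1}^{N-1}(\tau_k-\tau_{k+1})(\eta-\theta_k)^+ . \tag{6}$$
On the $i$-th interval, $W$ trades mean against variance exactly as agent $i$ does.

**Lemma 2 (Performance Difference Inequality).** *If $z=(\eta,m)$ has $\theta_{i-1}\le\eta\le\theta_i$, then for every $z'=(\eta',m')$,*
$$u_i(z')-u_i(z)\ge W(z')-W(z).$$

*Proof.* We have $(\eta'-\theta_k)^+-(\eta-\theta_k)^+\ge\eta'-\eta$ for $k<i$, and this difference is nonnegative for $k\ge i$. Since $\tau_k\ge\tau_{k+1}$, it follows that $\Phi(\eta')-\Phi(\eta)\le\tau_i(\eta'-\eta)$. Subtract $\zeta(z')-\zeta(z)$ from both sides. ∎

### 3.3 Construction Method

A *plan* is a fixed sequence $\boldsymbol d_0,\boldsymbol d_1,\dots$ in $\mathcal D$. In a *trigger profile*, the agents play $\boldsymbol a_t=\boldsymbol d_t(s_t)$ until someone deviates. If $i$ is the first deviator, with ties broken by index, the others then follow a stationary threat against $i$ forever.

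Let $z^i$ be the outcome of a best stationary reply of agent $i$ to $\boldsymbol\psi^i$. Our first existence theorem is proved in Appendix A.2.

**Theorem 3.** *Every $z^*\in\mathcal F$ with $W(z^*)\ge\max_iW(z^i)$ is the outcome of a trigger NE with threats $\boldsymbol\psi^1,\dots,\boldsymbol\psi^N$. If $z^*$ maximizes $W$ over $\mathcal F$, then in addition:*

- *$z^*$ is efficient, and the plan can be chosen to use at most two deterministic joint policies.*
- *If the mean of $z^*$ is not a threshold, one deterministic joint policy suffices, and the equilibrium needs only $N+1$ memory states.*

For equal coefficients we have $W=u_1$, so the equilibrium outcome is the team optimum of Hu and Xia (2025). For unequal coefficients, the rule resembles the generalized medians of Moulin (1980), with the thresholds in the role of fixed ballots.

---

**Algorithm 1: Construction of a trigger equilibrium**

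1. Rank the agents by risk aversion, and find the policies and thresholds of Theorem 2.
2. For each $i$, solve the single-agent mean-variance MDP against $\boldsymbol\psi^i$ to obtain $z^i$.
3. Let $z^*$ be the point among $z^1,\dots,z^N$ with the largest $W$. For an efficient equilibrium, maximize $W$ over $\mathcal F$ instead.
4. Return a plan with outcome $z^*$, together with the threats.

---

Step 2 can use the global algorithm of Xia and Ma (2023). Step 1 is a fixed point problem in general, and we claim no running-time bound for it. Section 5 solves it explicitly for microgrids.

As an illustration, take (4) with $N=2$. The saddle point of $y(x+2)$ is $x=y=-1$. Against these threats, agent 1 obtains at most $-59$ and agent 2 at most $21$. The joint action $(-1,1)$ gives them $(61,21)$, so the threats sustain it.

The next proposition, proved in Appendix A.3, shows that two features of Theorem 3 are necessary.

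**Proposition 1.** (i) *Whenever $\beta_1<\beta_N$, there is an MV-TSG in which no NE has an outcome $z(\boldsymbol d)$ with $\boldsymbol d\in\mathcal D$.* (ii) *There is an ergodic two-agent game with different rewards and $\beta_1=\beta_2=1$ that has no trigger NE.*

**Remark 1.** Theorem 2 and Lemma 2 do not use the form of $\zeta$. Replace it by any continuous function of the long-run state-action frequencies, such as the semivariance. Each agent still weakly prefers the maximizer of $W$ to every stationary reply to its threat.

## 4 Subgame-Perfect Equilibria with Finite Memory

The threats of Section 3 last forever and may hurt those who carry them out. The plan may also need an unbounded clock. This section removes both features. Punishments of fixed length are credible under the long-run criterion, but the usual argument for them requires every agent to be strictly better off than under punishment. The main work is to handle games with no such slack.

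### 4.1 Punishment by Tracking the Mean

Define the *punishment level*
$$v_i=\max_{\omega\in I}\ \min_{\boldsymbol\mu_{-i}\in\mathcal U_{-i}}\ \max_{\mu_i\in\mathcal U_i}\ \ell_i^\omega\big(z(\mu_i,\boldsymbol\mu_{-i})\big). \tag{7}$$
Fix a maximizer $\omega_i$ and write $\ell_i=\ell_i^{\omega_i}$. Call $z\in\mathcal F$ *strictly acceptable* if $u_i(z)>v_i$ for all $i$.

In (7), the punishers choose their policies after seeing $\omega$. They can nearly achieve this by using the running mean of the reward as $\omega$. The argument, given in Appendix A.4, is a form of approachability (Blackwell, 1956). It uses the follow-the-leader bound for squared loss (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

**Lemma 3.** *For every $i$ and $n\ge1$, the other agents have strategies for $L=n^2$ steps such that, for every initial state, every strategy of agent $i$, and every $\omega\in I$,*
$$\frac1L\,\mathbb E\sum_{t<L}\ell_i^\omega(\rho_t)\le v_i+\frac{H+|I|^2(1+\ln n)}{n},$$
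*where $|I|$ is the length of $I$.*

### 4.2 Existence of Finite-Memory Equilibria

The next lemma lets each agent protect its level $v_j$ either against arbitrary deviations of one teammate, or approximately against small deviations of all teammates. Its proof, in Appendix A.5, constructs a robust equilibrium in the spirit of Aghassi and Bertsimas (2006).

**Lemma 4.** *There is a constant $C$ with the following property. Let $\alpha_{jk}\ge0$, for $j\ne k$, satisfy $\sum_{k\ne j}\alpha_{jk}\le1$. Put $e_j=\sum_{k<l}\alpha_{jk}\alpha_{jl}$, where $k,l\ne j$. Then some $\boldsymbol\mu\in\mathcal U$ satisfies*
$$\ell_j\Big(z\big((1-\alpha_{jk})\mu_k+\alpha_{jk}\nu_k,\ \boldsymbol\mu_{-k}\big)\Big)\ge v_j-Ce_j\qquad\text{for all }j\ne k,\ \nu_k\in\mathcal U_k. \tag{8}$$

Combining this lemma with the planar geometry of outcomes gives a dichotomy, proved in Appendix A.6.

**Theorem 4.** *Every MV-TSG has a strictly acceptable outcome or an efficient stationary NE.*

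In the first case, punishments of fixed length suffice. In the second, no punishment is needed. Appendix A.7 deduces our second existence theorem.

**Theorem 5.** *For any number of agents and any positive coefficients $\beta_1,\dots,\beta_N$, every MV-TSG satisfying Assumption 1 has a finite-memory subgame-perfect equilibrium with an efficient outcome. This equilibrium is either stationary, or follows a periodic plan of at most two deterministic joint policies with punishments of a fixed length.*

**Remark 2.** The proofs of Theorems 3 and 5 bound the sum in (3) by a supermartingale with bounded increments plus $o(T)$. By the martingale strong law, that sum is almost surely at most $o(T)$, simultaneously for a countable dense set of $\omega$. Without deviations, the empirical mean of $\rho_t$ likewise converges almost surely to $z^*$. Both theorems therefore also hold for the pathwise payoff $\mathbb E\big[\limsup_Tu_i(\frac1T\sum_{t<T}\rho_t)\big]$.

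## 5 Applications in Energy Management

Consider the multiple microgrid system of Hu and Xia (2025), with owners who differ in risk aversion. The local state $s_i$ of microgrid $i$ records its generation, load and storage level. Its action sets discharging and curtailment. Transitions and exchanged power have the form
$$P(s'|s,\boldsymbol a)=\prod_iP_i(s_i'|s_i,a_i),\qquad r(s,\boldsymbol a)=\sum_ir_i(s_i,a_i).$$
Each owner observes the whole state, so the variance couples their decisions. We assume that small local disturbances of the storage levels make Assumption 1 hold.

Let $\eta_i^+$ and $\eta_i^-$ be the largest and smallest long-run averages of $r_i$ in the local MDP of microgrid $i$.

**Proposition 2.** *In Theorem 2, one can take $\mu_i^\pm$ to be deterministic local policies attaining $\eta_i^\pm$, and*
$$\theta_i=\sum_{j\le i}\eta_j^++\sum_{j>i}\eta_j^-,\qquad 1\le i<N.$$
*On the range of feasible means, and up to an additive constant,*
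$$\Phi(\eta)=\max\Big\{\sum_i\tau_ix_i:\ \sum_ix_i=\eta,\ \ \eta_i^-\le x_i\le\eta_i^+\Big\}.$$

*Proof.* Under $\boldsymbol\psi^i$, each $j<i$ contributes $\eta_j^+$ and each $j>i$ contributes $\eta_j^-$, whatever agent $i$ does. The optimality equations of its local MDP bound the contribution of agent $i$ between $\eta_i^-$ and $\eta_i^+$, even if its policy uses the whole state. This gives (5).

The linear program is solved by starting at the lower bounds and raising $x_1,x_2,\dots$ in turn. Its value therefore has slope $\tau_i$ on the $i$-th interval, as $\Phi$ does. ∎

The threats thus require only $2(N-1)$ local risk-neutral MDPs. After a deviation, the bolder owners export as much as they can on average, and the more cautious owners as little. The compromise objective values average exports in merit order: the first units are weighted by the boldest owner's tolerance, and the last by the most cautious owner's.

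## 6 Conclusion

The guarantee of a stationary equilibrium in MV-TSGs depends on exact agreement about risk, but efficient equilibria survive any disagreement. They can be enforced by stationary threats computed from the risk-neutral game, or made subgame perfect with finite memory.

Our constructions assume that actions are observed, and the memory in Theorem 5 depends on the numerical data of the game. Bounding this memory, and learning the threats of Theorem 2 from samples, remain open.

## References

Aghassi, M. and Bertsimas, D. (2006). Robust game theory. *Mathematical Programming*, 107:231–273.

Ashkenazi-Golan, G., Flesch, J., Predtetchinski, A., and Solan, E. (2022). Existence of equilibria in repeated games with long-run payoffs. *Proceedings of the National Academy of Sciences*, 119(11).

Aumann, R. J. and Shapley, L. S. (1994). Long-term competition: A game-theoretic analysis. In *Essays in Game Theory*. Springer.

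Barakat, A., Panageas, I., and Varvitsiotis, A. (2026). Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. arXiv:2602.12181.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8.

Cao, X.-R. (2007). *Stochastic Learning and Optimization: A Sensitivity-Based Approach*. Springer.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Crawford, V. P. (1990). Equilibrium without independence. *Journal of Economic Theory*, 50:127–154.

Dutta, P. K. (1995). A folk theorem for stochastic games. *Journal of Economic Theory*, 66:1–32.

Fiat, A. and Papadimitriou, C. (2010). When the players are not expectation maximizers. In *Symposium on Algorithmic Game Theory*.

Flesch, J. and Solan, E. (2023). Stochastic games with general payoff functions. *Mathematics of Operations Research*. arXiv:2208.12096.

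Gemp, I., Haupt, A., Marris, L., Liu, S., and Piliouras, G. (2025). Convex Markov games: A new frontier for multi-agent reinforcement learning. In *International Conference on Machine Learning*.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265.

Hoffman, A. J. and Karp, R. M. (1966). On nonterminating stochastic games. *Management Science*, 12:359–370.

Hu, J. and Xia, L. (2025). Policy optimization and multi-agent reinforcement learning for mean-variance team stochastic games. arXiv:2503.22779.

Mavronicolas, M. and Monien, B. (2016). The complexity of equilibria for risk-modeling valuations. *Theoretical Computer Science*, 634:67–96.

Moulin, H. (1980). On strategy-proofness and single peakedness. *Public Choice*, 35:437–455.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

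Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095–1100.

Sobel, M. J. (1971). Noncooperative stochastic games. *Annals of Mathematical Statistics*, 42:1930–1935.

von Stengel, B. and Koller, D. (1997). Team-maxmin equilibria. *Games and Economic Behavior*, 21:309–321.

Wilson, R. (1968). The theory of syndicates. *Econometrica*, 36:119–132.

Xia, L. (2016). Optimization of Markov decision processes under the variance criterion. *Automatica*, 73:269–278.

Xia, L. (2025). Team variance optimization of n-player stochastic games with separately controlled chains. arXiv:2507.22335.

Xia, L. and Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

## Appendix

## A Proofs

### A.1 Proof of Theorem 1

We first show that any table of outcomes can be realized.

**Lemma 5.** *For any functions $\hat\eta,\hat m:\mathcal A\to\mathbb R$, there is a four-state game satisfying Assumption 1, with a state $s^\circ$ and a constant $R$, such that*
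$$z(\boldsymbol\mu)=\sum_{\boldsymbol a}\boldsymbol\mu(\boldsymbol a|s^\circ)\big(\hat\eta(\boldsymbol a),\hat m(\boldsymbol a)\big)+(0,R^2/4).$$

*Proof.* The states are $s^\circ,-1,0,1$. The reward is $0$ at $s^\circ$ and $kR$ at state $k$. From every state, the next state is $s^\circ$ with probability $1/2$. Otherwise, state $k$ stays at $k$, while $s^\circ$ moves to $k$ with conditional probability $p_k(\boldsymbol a)$, where
$$p_{\pm1}=\frac14+\frac{\hat m}{R^2}\pm\frac{\hat\eta}{R},\qquad p_0=1-p_1-p_{-1}.$$
For large $R$ these numbers are positive, so Assumption 1 holds. Let $\bar p_k$ be the mean of $p_k$ under $\boldsymbol\mu(\cdot|s^\circ)$. The stationary probability of $k$ is $\bar p_k/2$. Hence $\eta=R(\bar p_1-\bar p_{-1})/2$ and $m=R^2(\bar p_1+\bar p_{-1})/2$, as claimed. ∎

Give agents 1 and $N$ the actions $\pm1$, and give every other agent a single action. Put $\bar\tau=(\tau_1+\tau_N)/2$ and $\varepsilon=(\tau_1-\tau_N)/40$. Apply Lemma 5 with
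$$\hat\eta=\varepsilon(a_1a_N+2a_N),\qquad \hat m=\varepsilon(\bar\tau a_1a_N+2\tau_Na_N).$$
The functions $(u_i+R^2/4)/\varepsilon^2$ for $i=1,N$ are then those in (4), and we use this normalization.

Suppose $(x,y)\in[-1,1]^2$ comes from a local NE. Since $u_N$ is strictly convex in $y$, we must have $y=\pm1$. Then $\partial u_1/\partial x=20y+2(x+2)$ has the sign of $y$, which forces $x=y$. At $x=y=\pm1$,
$$y\,\frac{\partial u_N}{\partial y}=-20+2(x+2)^2\le-2 .$$
Agent $N$ therefore gains by moving $y$ slightly inward, a contradiction.

The same calculation shows that, at every deterministic joint policy, some agent has a positive directional derivative. By Lemma 2 of Hu and Xia (2025), that agent has an action with positive advantage. The stopping test of MV-MAPI is therefore never met. ∎

### A.2 Proof of Theorem 3

By (5) and Lemma 2, $u_i(z^*)-u_i(z^i)\ge W(z^*)-W(z^i)\ge0$. Hence
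$$\ell_i^\omega\big(z(\nu_i,\boldsymbol\psi^i)\big)\le u_i(z^i)\le u_i(z^*)\qquad\text{for all }i,\ \nu_i,\ \omega. \tag{9}$$

*The plan.* Write $z^*=\sum_{\boldsymbol d}\lambda_{\boldsymbol d}z(\boldsymbol d)$ as a convex combination. In round $n=1,2,\dots$, play each $\boldsymbol d$ for a block of $\lceil n\lambda_{\boldsymbol d}\rceil$ steps. There are $O(\sqrt T)$ blocks before time $T$. Also, $\sum_{t<T'}(z(\boldsymbol d_t)-z^*)=O(\sqrt T)$ for all $T'\le T$.

Let agent $i$ use any strategy, and let $\kappa\le\infty$ be the first time it leaves the plan. Let $h_{\boldsymbol d}$ solve the vector Poisson equation of $\boldsymbol d$ for $\rho$. On the event $\{t<\kappa\}$,
$$\rho_t-z(\boldsymbol d_t)=h_{\boldsymbol d_t}(s_t)-\mathbb E\big[h_{\boldsymbol d_t}(s_{t+1})\mid s_0,\boldsymbol a_0,\dots,s_t,\boldsymbol a_t\big].$$
This event is determined by the conditioning variables. In expectation, the terms therefore telescope to $O(1)$ within each block, and
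$$\mathbb E\sum_{t<\min(T,\kappa)}(\rho_t-z^*)=O(\sqrt T). \tag{10}$$
Taking $\kappa=\infty$ shows that the profile has outcome $z^*$.

*Deviations.* Split the sum in (3) at time $\kappa$. The steps before $\kappa$ contribute at most $O(\sqrt T)$, by (10) and $\ell_i^\omega(z^*)\le u_i(z^*)$. Step $\kappa$ contributes $O(1)$. The later steps contribute at most $H$, by (2) and (9). These bounds are uniform in $\omega\in I$, so the profile is an NE.

*Maximizers of $W$.* Let $z^*$ maximize $W$ over $\mathcal F$. Given $z'\in\mathcal F$, choose $i$ whose interval contains the mean of $z'$. Lemma 2 gives $u_i(z^*)\ge u_i(z')$. Hence $z^*$ is efficient.

Since $W$ is strictly decreasing in $m$, the point $z^*$ lies on the lower boundary of the polygon $\mathcal F$. It is therefore a convex combination of at most two points $z(\boldsymbol d)$.

If its mean is not a threshold, then near $z^*$ the function $W$ equals some $u_i$ plus a constant. This function is strictly convex along nonvertical lines and strictly monotone along vertical ones. So $z^*$ is a vertex $z(\boldsymbol d)$, and the constant plan $\boldsymbol d$ works. The automaton only records whether a deviation has occurred and by whom. ∎

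### A.3 Proof of Proposition 1

(i) With the notation of Appendix A.1, take $\hat\eta=\varepsilon a_1a_N$ and $\hat m=\bar\tau\hat\eta$. Let $w$ be the long-run expected value of $a_1a_N$ at $s^\circ$. After the same normalization, $u_1=20w+w^2$ and $u_N=-20w+w^2$. Each of these agents secures $0$ against any strategy by randomizing uniformly. Every outcome $z(\boldsymbol d)$ has $w=\pm1$ and gives one of them $-19$.

(ii) Give both agents the actions $\pm1$. In Lemma 5, replace the states $k$ by pairs $(k_1,k_2)$ with conditionally independent coordinates, and pay agent $i$ the reward $k_iR$. This realizes a separate table $(\hat\eta,\hat m)$ for each agent. Choose $(a_1,\,a_1-a_1a_2)$ for agent 1 and $(a_2,\,a_2+a_1a_2)$ for agent 2.

Every long-run outcome is a convex combination of deterministic ones, so it corresponds to a distribution on $\mathcal A$. Let $x,y,w$ be the means of $a_1,a_2,a_1a_2$ under that distribution. Dropping the constant $R^2/4$,
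$$u_1=w+x^2,\qquad u_2=-w+y^2.$$
Against any stationary threat, each agent has a pure reply worth at least 1. It can trigger the threat at time 0, so a trigger NE must give both agents at least 1. Adding these inequalities gives $x^2+y^2\ge2$. Thus $x,y\in\{-1,1\}$ and $w=xy=\pm1$. One agent then receives $0$, a contradiction. ∎

### A.4 Proof of Lemma 3

Divide the $L$ steps into $n$ blocks of length $n$. Let $Z_k$ be the empirical mean of $\rho_t$ in block $k$, and let $y_k$ be its first coordinate. Choose any $\hat\omega_1\in I$, and put $\hat\omega_k=(y_1+\dots+y_{k-1})/(k-1)$ for $k\ge2$.

In block $k$, the other agents use stationary policies attaining the minimum in (7) for $\omega=\hat\omega_k$. Applying (2) conditionally on the past gives
$$\mathbb E\,\ell_i^{\hat\omega_k}(Z_k)\le v_i+H/n.$$
The updating formula for a sum of squared deviations is
$$\min_{\omega}\sum_{k=1}^n(y_k-\omega)^2=\sum_{k=1}^n\Big(1-\frac1k\Big)(y_k-\hat\omega_k)^2 .$$
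By (1), for every $\omega$,
$$\sum_{k=1}^n\big[\ell_i^\omega(Z_k)-\ell_i^{\hat\omega_k}(Z_k)\big]=\sum_{k=1}^n\big[(y_k-\hat\omega_k)^2-(y_k-\omega)^2\big]\le\sum_{k=1}^n\frac{|I|^2}{k}.$$
Take expectations, divide by $n$, and use that $\ell_i^\omega$ is affine. ∎

### A.5 Proof of Lemma 4

Given $j$ and $\boldsymbol\mu_{-j}$, define an auxiliary zero-sum game. The maximizer chooses $a_j$, and the minimizer chooses $\tilde{\boldsymbol a}\in\mathcal A_{-j}$. Nature draws $\boldsymbol a_{-j}$ from $\boldsymbol\mu_{-j}(\cdot|s)$. It then selects at most one coordinate, coordinate $k$ with probability $\alpha_{jk}$, and overwrites it with $\tilde a_k$. The resulting joint action determines the transition and the payoff $\ell_j(\rho)$.

This game is ergodic by Lemma 1(a), and it depends continuously on $\boldsymbol\mu_{-j}$. Kakutani's theorem gives $\boldsymbol\mu\in\mathcal U$ such that each $\mu_j$ is optimal in its auxiliary game.

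To bound the value, consider a stationary policy of the minimizer, with marginals $\nu_k$. At each state, the law of $\boldsymbol a_{-j}$ is
$$\bigotimes_{k\ne j}\mu_k+\sum_{k\ne j}\alpha_{jk}(\nu_k-\mu_k)\otimes\bigotimes_{l\ne j,k}\mu_l. \tag{11}$$
These are the terms of degree at most one in the weights in the expansion of the product policy
$$\bigotimes_{k\ne j}\big(\mu_k+\alpha_{jk}(\nu_k-\mu_k)\big).$$
The remaining terms have total $\ell_1$-norm at most $3^Ne_j$.

By (7) and the choice of $\omega_j$, agent $j$ has a stationary reply to this product policy with $\ell_j\ge v_j$. By the Lipschitz property in Lemma 1(a), the same reply earns at least $v_j-Ce_j$ against (11), where $C$ depends only on the game and the coefficients. The value of the auxiliary game is therefore at least $v_j-Ce_j$, and $\mu_j$ guarantees this amount.

Taking $\nu_l=\mu_l$ for all $l\ne k$ in (11) gives (8). ∎

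### A.6 Proof of Theorem 4

Assume that no outcome is strictly acceptable. We use the following observation twice.

$(\ast)$ *If $\ell_j\ge v_j$ on a segment, then $u_j>v_j$ at all but at most one of its points.*

Indeed, by (1), an exceptional point satisfies $\eta=\omega_j$ and $\ell_j=v_j$. These equations determine both $\eta$ and $m$.

**Step 1: an isolated outcome.** Lemma 4 with all weights zero gives $z_0=(\eta_0,m_0)\in\mathcal F$ with
$$u_j(z_0)\ge\ell_j(z_0)\ge v_j\qquad\text{for all }j.$$
A point strictly better for everyone would be strictly acceptable, so $z_0$ is efficient.

The set $\mathcal T=\{j:u_j(z_0)=v_j\}$ is nonempty. For $j\in\mathcal T$, equation (1) forces $\omega_j=\eta_0$ and $\ell_j(z_0)=v_j$. Hence
$$\ell_j(z)-v_j=(\tau_j+2\eta_0)(\eta-\eta_0)-(m-m_0),\qquad j\in\mathcal T. \tag{12}$$
Let $b$ and $c$ be agents of $\mathcal T$ with the largest and the smallest tolerance, respectively. Take $b=c$ if these tolerances agree. We claim that
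$$\{z\in\mathcal F:\ \ell_b(z)\ge v_b,\ \ell_c(z)\ge v_c\}=\{z_0\}. \tag{13}$$

Suppose the set contains another point $z$. Since (12) is affine in $\tau_j$, we have $\ell_j\ge v_j$ on $[z_0,z]$ for all $j\in\mathcal T$. By $(\ast)$, these agents have $u_j>v_j$ everywhere on the segment except at $z_0$. The other agents have $u_j>v_j$ near $z_0$, by continuity. This gives a strictly acceptable point, a contradiction.

**Step 2: a protected joint policy.** For $0<\delta\le1/N$, choose weights as follows.

- For $j\in\{b,c\}$, put $\alpha_{jk}=\delta$ for all $k\ne j$.
- For any other $j$, put $\alpha_{jb}=1$ if $\tau_j\ge\tau_b$, and $\alpha_{jc}=1$ otherwise. Its remaining weights are zero.

Then $e_j=O(\delta^2)$ for $j\in\{b,c\}$, and $e_j=0$ for the other agents. Let $\boldsymbol\mu^\delta$ be given by Lemma 4. Choose a sequence $\delta\to0$ along which $\boldsymbol\mu^\delta\to\boldsymbol\mu^*$.

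Taking $\nu_k=\mu_k^\delta$ in (8) shows that $z(\boldsymbol\mu^\delta)\in\mathcal F$ violates the two inequalities in (13) by at most $O(\delta^2)$. The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). Thus
$$z(\boldsymbol\mu^\delta)=z_0+O(\delta^2),\qquad z(\boldsymbol\mu^*)=z_0 .$$

Say that $j$ is *protected against* $k$ if $\ell_j(z(\nu_k,\boldsymbol\mu^*_{-k}))\ge v_j$ for all $\nu_k\in\mathcal U_k$. Passing to the limit in (8), each $j\notin\{b,c\}$ is protected against $b$ if $\tau_j\ge\tau_b$, and against $c$ otherwise.

Now let $j\in\{b,c\}$ and $k\ne j$. Since $\ell_j(z(\boldsymbol\mu^\delta))=v_j+O(\delta^2)$, inequality (8) gives
$$\ell_j\Big(z\big(\mu_k^\delta+\delta(\nu_k-\mu_k^\delta),\ \boldsymbol\mu^\delta_{-k}\big)\Big)-\ell_j\big(z(\boldsymbol\mu^\delta)\big)\ge-O(\delta^2).$$
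Divide by $\delta$ and pass to the limit, using continuous differentiability. Every directional derivative of $\ell_j(z(\cdot,\boldsymbol\mu^*_{-k}))$ at $\mu_k^*$ is then nonnegative. By Lemma 1(b), $\mu_k^*$ minimizes this function, and the minimum is $\ell_j(z_0)=v_j$. Hence each of $b$ and $c$ is protected against every other agent. This use of first-order conditions resembles the argument of von Stengel and Koller (1997) for a team facing one adversary.

**Step 3: $\boldsymbol\mu^*$ is an NE.** Suppose agent $k$ has a stationary deviation with outcome $z'=(\eta',m')$ and $u_k(z')>u_k(z_0)$. If $k\notin\{b,c\}$, then (13) gives $z'=z_0$, which is impossible. So $k\in\{b,c\}$.

We show that every $j\ne k$ who is not protected against $k$ has $u_j(z')>v_j$. If $b=c$, there is no such agent. Otherwise $\tau_b>\tau_c$, and we use the identity
$$u_j(z')-u_j(z_0)=u_k(z')-u_k(z_0)+(\tau_j-\tau_k)(\eta'-\eta_0). \tag{14}$$

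- If $k=b$, then $\ell_c(z')\ge v_c$, so $\ell_b(z')<v_b$ by (13). Subtracting the two instances of (12) gives $\eta'<\eta_0$. An unprotected $j$ has $\tau_j<\tau_b$, so (14) is positive.
- If $k=c$, then $\ell_b(z')\ge v_b$ and $\ell_c(z')<v_c$, so $\eta'>\eta_0$. An unprotected $j$ has $\tau_j\ge\tau_b>\tau_c$, so (14) is again positive.

Thus $k$ and all unprotected agents have $u_j>v_j$ near $z'$. Each protected agent has $\ell_j\ge v_j$ on $[z_0,z']$, and so $u_j>v_j$ on that segment except at one point at most. Some point of the segment near $z'$ is therefore strictly acceptable, a contradiction.

No stationary deviation is profitable. By (2) and (3), $\boldsymbol\mu^*$ is an NE, and its outcome $z_0$ is efficient. ∎

### A.7 Proof of Theorem 5

If $\tau_1=\tau_N$, the common convex objective is maximized over $\mathcal F$ at some $z(\boldsymbol d)$, and $\boldsymbol d$ is the required equilibrium. So assume $\tau_1>\tau_N$. A stationary NE is subgame perfect, so by Theorem 4 we may also assume that a strictly acceptable $\bar z$ exists.

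**Step 1: a periodic plan with an efficient, strictly acceptable outcome.** Let $z^\circ$ maximize $\sum_iu_i$ over $\{z\in\mathcal F:u_i(z)\ge u_i(\bar z)\text{ for all }i\}$. It is strictly acceptable. Since the pair $(u_1,u_N)$ determines $z$,
$$z\in\mathcal F\ \text{ and }\ u_i(z)\ge u_i(z^\circ)\text{ for all }i\quad\Longrightarrow\quad z=z^\circ. \tag{15}$$

If $z^\circ$ is a vertex $z(\boldsymbol d)$, use the constant plan $\boldsymbol d$ and put $z^*=z^\circ$. Otherwise, (15) puts $z^\circ$ in the relative interior of a nonvertical edge $E=[z(\boldsymbol d),z(\boldsymbol d')]$ of the lower boundary of $\mathcal F$.

Along $E$ we have $u_i=\tau_i\eta-\chi(\eta)$, where the variance $\chi$ is strictly concave. Let $\eta^\circ$ be the mean of $z^\circ$. If $\chi'(\eta^\circ)\ge\tau_1$, a small decrease of $\eta$ would help everyone. If $\chi'(\eta^\circ)\le\tau_N$, a small increase would. Hence $\tau_N<\chi'(\eta^\circ)<\tau_1$. Near $z^\circ$, therefore, $u_1$ strictly increases and $u_N$ strictly decreases along $E$.

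We claim that all points of $E$ close to $z^\circ$ are efficient. If not, there are $z_n\to z^\circ$ in $E$ and points $z_n'\in\mathcal F$ strictly better than $z_n$ for everyone. We may take $z_n'$ on the lower boundary. By compactness and (15), $z_n'\to z^\circ$, so $z_n'\in E$ for large $n$. This contradicts the opposite monotonicity of $u_1$ and $u_N$.

Consider the plan that repeatedly plays $\boldsymbol d$ for $n_1$ steps and $\boldsymbol d'$ for $n_2$ steps. For large $n_1$, the $n_1$-step transition matrix of $\boldsymbol d$ is positive. The chain of (clock, state) pairs then has a single recurrent class, so the plan has an outcome $z^*\in\mathcal F$ that does not depend on the starting pair.

The edge $E$ is the set of maximizers of a linear function over $\mathcal F$. By Lemma 1(b), $\boldsymbol d$ and $\boldsymbol d'$ use only maximizing actions of the corresponding centralized MDP. So does the plan, and hence $z^*\in E$. Moreover,
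$$z^*=\frac{n_1z(\boldsymbol d)+n_2z(\boldsymbol d')+O(1)}{n_1+n_2}.$$
For suitable large $n_1,n_2$, the point $z^*$ is close enough to $z^\circ$ to be efficient and strictly acceptable.

**Step 2: the strategies.** Put $g_t=\ell_i^\omega(\rho_t)-u_i(z^*)$. Let $h$ solve the Poisson equation of the plan's (clock, state) chain for the reward $\ell_i^\omega(\rho)$. These solutions can be chosen with a bound $B$ on $|h|$ and $|g_t|$ that is uniform in $i$ and $\omega\in I$.

Let $\varepsilon=\frac12\min_i(u_i(z^*)-v_i)>0$. Choose $L=n^2$ so large that $L\varepsilon\ge3B$ and the error term in Lemma 3 is at most $\varepsilon$.

In the normal phase, the agents follow the plan. After a deviation in this phase, the deviator of lowest index is punished for $L$ steps as in Lemma 3, and is itself prescribed a fixed action. Deviations during a punishment do not start a new punishment. Afterwards, the normal phase resumes with the clock at zero.

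The automaton stores the clock, the punished agent, and the history of the current punishment, so it is finite. After every history, the continuation profile has outcome $z^*$.

**Step 3: deviations.** Fix a history, a deviating agent $i$, and $\omega\in I$. A punishment already in progress contributes at most $LB$ to $\sum_tg_t$. After it ends, only agent $i$ can be punished.

Divide the later play into segments. Each segment is either one conforming step, or one deviating step together with its punishment. Condition on the history up to and including the first joint action of a segment, and consider
$$\mathbb E\Big[\sum_{t\in\text{segment}}g_t+h(\text{pair after the segment})-h(\text{pair at its start})\Big].$$

- For a conforming step, the Poisson equation shows that this equals $\ell_i^\omega(z^*)-u_i(z^*)\le0$.
- For a deviating step with its punishment, Lemma 3 bounds it by $B-L\varepsilon+2B\le0$.

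The accumulated sum of the $g_t$, plus the current value of $h$, is therefore a supermartingale at segment boundaries. Stop it at the first boundary at or after time $T$, which comes no later than $T+L$. This gives
$$\mathbb E\sum_{t<T}g_t\le(2L+2)B$$
for every $T$ and every $\omega\in I$. Thus (3) holds after every history, and the profile is subgame perfect. ∎
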